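\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ub}{U^{(\mathrm{big})}}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{Linear Complexity and Square-Root Ranks without a Spectral Gap\\
for Functions of Regular Symmetric HSS Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual bounds for approximating a matrix function $f(A)$ in a hierarchical format deteriorate when eigenvalues of $A$ approach a singularity of $f$. We remove this dependence for a large class of matrices. Let $A$ be a symmetric hierarchically semiseparable (HSS) matrix of order $n$, HSS rank $r$ and norm at most one. Let $f$ be analytic and bounded by one in a fixed double sector around the real axis, as the sign function is. We call $A$ $\beta$-regular if each diagonal block of order $m$ in its cluster tree has at most $2r+\beta m/k$ eigenvalues of modulus at most $2^{-k}$, for all $k>0$. Banded matrices whose outermost diagonals are bounded away from zero are regular with constant $\beta$, whatever their gap, and every nonsingular $A$ is regular with $\beta=1+\log_2\norm{A^{-1}}$. For $\beta$-regular $A$, we approximate $f(A)$ within $\epsilon$ using $\mathcal O(nr^2\log^7(\beta/\epsilon))$ operations, in exact arithmetic and with small dense eigenproblems charged at cubic cost. For fixed bandwidth and accuracy, every spectral projector onto the eigenvalues below a threshold of such a banded matrix therefore costs $\mathcal O(n)$ operations. We also prove that the $j$th singular value of an off-diagonal block row of $f(A)$ with $m$ rows is at most $C\exp(-cj^2/(r\beta m))$. A tridiagonal example shows that the resulting numerical rank of order $\sqrt m$ is attained.
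\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric, with spectral decomposition $A=V\Lambda V^T$, and let $f(A)=Vf(\Lambda)V^T$. Several important choices of $f$ are singular at the origin, among them fractional powers and the sign function. The latter gives the spectral projectors of $A$, which are the density matrices of electronic structure theory. The difficulty of approximating $f(A)$ is then usually measured by the \emph{gap}, the distance from the origin to the spectrum, or by the condition number $\kappa$.

If $A$ is banded and the gap is bounded below, the entries of $\sign(A)$ decay exponentially away from the diagonal, and linear complexity follows. Without a gap this decay is lost, even for the discrete Laplacian with a shift inside its spectrum~\cite{BBR}. Hierarchical low-rank formats are more robust, because the off-diagonal ranks of $\sign(A)$ are $\mathcal O(\log\kappa\,\log\epsilon^{-1})$ at accuracy $\epsilon$ and fixed bandwidth~\cite{KS}. Building on~\cite{BCKS,CKM,LM}, Casulli, Kressner and Robol~\cite{CKR} approximate functions of a hierarchically semiseparable (HSS) matrix of rank $r$ with $\mathcal O(nk^2r^2)$ operations, where $k$ is the degree of a rational approximation of $f$. For the functions above, $k$ grows like $\log\kappa$; their bound for the inverse square root of a discrete Laplacian is roughly $n\log^4n$. Their convergence theory excludes the sign function, and they leave its analysis open. A different route is to diagonalize $A$ with $\mathcal O(r^2n\log^2n)$ operations~\cite{VXCB,OX}. This count is for a fixed absolute tolerance, which determines $\sign(A)$ only when it is smaller than the gap.

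These results do not say whether the gap is a real obstacle. It can be exponentially small in $n$ for a tridiagonal matrix with entries in $\{0,1,2\}$, and a shift can make it as small as we like. The rank bounds above are then void.

We show that what matters is the \emph{number} of small eigenvalues and not the size of the smallest one. Scale $A$ so that $\norm A\le1$. We call $A$ $\beta$-regular if, for every cluster $\tau$ and every $k>0$, the diagonal block $A_{\tau,\tau}$ has at most $2r+\beta|\tau|/k$ eigenvalues of modulus at most $2^{-k}$. This holds with constant $\beta$ for banded matrices whose outermost diagonals are bounded away from zero, and for nonsingular HSS matrices whose entries have a bounded number of binary digits. It holds with $\beta=1+\log_2\norm{A^{-1}}$ for every nonsingular HSS matrix. For $\beta$-regular $A$, and for $f$ analytic and bounded by one on the double sector $|\mathrm{Im}\,z|<\sqrt3\,|\mathrm{Re}\,z|$, we obtain the following results.
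\begin{enumerate}
\item \emph{Linear complexity} (Theorem~\ref{thm:main}). An approximation of $f(A)$ with error $\epsilon$ in the spectral norm can be constructed with $\mathcal O(nr^2\log^7(\beta/\epsilon))$ operations and applied to a vector with $\mathcal O(nr\log^5(\beta/\epsilon))$ operations. For constant $\beta$, these bounds contain neither the gap nor a logarithm of $n$. For an arbitrary nonsingular $A$ of norm one, they replace the factor $\log^2\kappa$ of~\cite{CKR} by a power of $\log\log\kappa$.
\item \emph{A square-root law} (Theorems~\ref{thm:decay} and~\ref{thm:example}). The off-diagonal block row of $f(A)$ belonging to $\tau$ has $\epsilon$-rank $\mathcal O\big(\sqrt{r\beta|\tau|\log\epsilon^{-1}}\big)$. For the sign function, at fixed $\beta$ and $\epsilon<1/2$, the dependence on $r$ and $|\tau|$ is optimal.
\item \emph{Entanglement} (Corollary~\ref{cor:entropy}). Consider free fermions on a finite part of $\Z^d$ with bounded nearest-neighbor couplings that are bounded away from zero along one coordinate direction. For every bounded potential and every Fermi level, the ground state entropy of a cube of side $\ell$ is $\mathcal O(\ell^{d-1/2})$. The exponent is optimal in this class.
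\end{enumerate}
To our knowledge, no bounds of these kinds were available without an assumption on the gap or on the structure of the eigenfunctions.

Several ingredients come from earlier work. The nested compression of diagonal blocks and the associated correction formula are those of~\cite{CKR,BCKS}. Keeping some local eigenvectors and condensing the others is the principle of substructuring methods~\cite{BL}, and localized bases for slices of the spectrum appear in~\cite{Lin}. The determinant argument that gives regularity of banded matrices is the one behind the log-H\"older continuity of the density of states~\cite{CS}. Our example imitates, with couplings bounded away from zero, the chain of Vitagliano, Riera and Latorre~\cite{VRL}, whose exponentially graded couplings produce ranks proportional to $n$. Entropy of order $\sqrt n$ is also known for certain interacting spin chains~\cite{MS}, whereas translation-invariant free fermions with a regular Fermi surface have entropy of order $\ell^{d-1}\log\ell$~\cite{GK,Wolf}. The new algorithmic step is to let each cluster divide the set of poles into its own intervals, so that one small reduced model serves all poles in an interval.

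All operation counts are for exact arithmetic, including square roots and comparisons. An evaluation of $f$ has unit cost and, as in~\cite{CKR}, a dense symmetric eigenproblem of order $d$ costs $\mathcal O(d^3)$. Eigenproblems occur only in the construction; applying the result takes additions and multiplications alone. Our algorithm modifies Algorithm~4 of~\cite{CKR} so that the sign function is covered. We do not prove convergence of the unmodified algorithm for that function, and we make no claim about rounding errors or practical speed.

Section~\ref{sec:rat} contains the rational approximation that we use, and Section~\ref{sec:hss} introduces regular HSS matrices. Off-diagonal singular values are studied in Section~\ref{sec:ranks}. The algorithm is developed and analyzed in Section~\ref{sec:alg} and specialized to spectral projectors and Markov functions in Section~\ref{sec:special}. Throughout, $\norm\cdot$ is the spectral norm, and $C,c$ are positive absolute constants that may change from line to line.

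\section{Rational approximation on a double sector}\label{sec:rat}

Let $\F$ be the set of functions that are analytic and bounded by one on $\{z:|\mathrm{Im}\,z|<\sqrt3\,|\mathrm{Re}\,z|\}$, extended by $f(0)=0$. The two halves of this set are disjoint, so $\F$ contains the sign function and the functions equal to one on one half and to zero on the other. Let $\Gamma$ be the union of the four open rays $\arg z=\pm\pi/4,\pm3\pi/4$. We will often use that
\begin{equation}\label{eq:angle}
|x-z|\ge\max\{|x|,|z|\}/\sqrt2\qquad(x\in\R,\ z\in\Gamma).
\end{equation}
The following lemma is a standard application of the trapezoidal rule.

\begin{lemma}\label{lem:quad}
Let $f\in\F$, let $q\ge1$ be an integer, and put $s_j=2^{q-j/q}$ for $j\in\Z$. There are rational functions
\[
g_j(x)=\sum_{z\in\Gamma,\ |z|=s_j}\frac{a_zz}{x-z},\qquad |a_z|\le C/q,
\]
each determined by four values of $f$, such that for all real $x$
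\begin{equation}\label{eq:quad}
\Big|f(x)-\sum_{j\in\Z}g_j(x)\Big|\le Ce^{-cq},\qquad
|g_j(x)|\le\frac Cq\min\Big\{\frac{|x|}{s_j},\frac{s_j}{|x|}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Orient $\Gamma$ as the boundary of the region $|\mathrm{Im}\,z|<|\mathrm{Re}\,z|$. For real $x\ne0$, the point $ix$ lies outside this region, and Cauchy's formula gives
\[
f(x)=\frac1{2\pi i}\int_\Gamma f(z)\Big(\frac z{z-x}-\frac z{z-ix}\Big)\frac{\mathrm dz}z .
\]
The bracket equals $(1-i)xz/((z-x)(z-ix))$. It is bounded by $C\min\{|x/z|,|z/x|\}$ whenever $z$ is within an angle $\pi/24$ of $\Gamma$. On each ray substitute $z=e^{t+i\varphi}$. The integrand is analytic for $|\mathrm{Im}\,t|<\pi/24$ and bounded there by $C\exp(-|\mathrm{Re}\,t-\ln|x||)$.

For a function analytic in $|\mathrm{Im}\,t|<a$ that decays uniformly at infinity and has $L^1$ norm at most $M$ on horizontal lines, the trapezoidal rule with step $\delta$ has error at most $2M/(e^{2\pi a/\delta}-1)$ \cite[Theorem~5.1]{TW}. Take $\delta=(\ln2)/q$ and let $g_j$ collect the four terms with $|z|=s_j$. Their poles in $x$ are $z$ and $-iz$, which both lie on $\Gamma$. All $g_j$ vanish at $x=0$.
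\end{proof}

\section{Regular HSS matrices}\label{sec:hss}

We follow the notation of~\cite{CKR}. A cluster tree is a perfect binary tree of depth $L\ge1$ whose nodes are sets of consecutive indices, with root $\{1,\dots,n\}$ and with each non-leaf node the disjoint union of its children. Leaves have \emph{height} $0$ and the root has height $L$. A symmetric matrix $A$ is HSS of rank $r$ if, for all siblings $\alpha,\alpha'$ with parent $\tau$,
\[
A_{\alpha,\alpha'}=\Ub_\alpha\tilde A_{\alpha,\alpha'}(\Ub_{\alpha'})^T,\qquad
\Ub_\tau=\blkdiag(\Ub_\alpha,\Ub_{\alpha'})\,U_\tau ,
\]
where $\tilde A_{\alpha,\alpha'}\in\R^{r\times r}$ and $U_\tau\in\R^{2r\times r}$. For a leaf, $\Ub_\tau=U_\tau\in\R^{|\tau|\times r}$. The input consists of these small matrices and the diagonal blocks of the leaves. We assume that each leaf has between $r$ and $2r$ indices, so that $2^Lr\le n$ and a node of height $h$ has at most $2^{h+1}r$ indices. A matrix of bandwidth $w$ and order at least $4w$ has this form with $r=2w$.

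The definition implies that $\rank A_{\tau,\tau^c}\le r$, where $\tau^c$ is the complement of $\tau$. It also implies that, for each $h<L$,
\begin{equation}\label{eq:split}
A=\blkdiag(A_{\tau,\tau})+\blkdiag(\Ub_\tau)\,\tilde A\,\blkdiag(\Ub_\tau)^T
\end{equation}
for some symmetric $\tilde A$, where $\tau$ runs through the nodes of height $h$.

\begin{definition}
Let $\beta\ge1$. A symmetric HSS matrix $A$ of rank $r$ is \emph{$\beta$-regular} if $\norm A\le1$ and every node $\tau$ satisfies
\begin{equation}\label{eq:regular}
\#\{\text{eigenvalues of $A_{\tau,\tau}$ of modulus at most }2^{-k}\}\le2r+\beta|\tau|/k\qquad\text{for all }k>0.
\end{equation}
\end{definition}

Eigenvalues are counted with multiplicity. We recall that a symmetric perturbation of rank $\rho$ changes the number of eigenvalues in any interval by at most $\rho$, by interlacing.

\begin{proposition}\label{prop:regular}
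A symmetric HSS matrix $A$ of rank $r$ with $\norm A\le1$ is $\beta$-regular, for $\beta\ge1$, in each of the following cases:
\begin{enumerate}
\item $A$ is nonsingular and $\norm{A^{-1}}\le2^\beta$;
\item $A$ has bandwidth $w\le2r$ and $|a_{i,i+w}|\ge2^{-\beta}$ for all $i$;
\item $A$ is nonsingular and $2^\beta A$ has integer entries.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $N$ be the left-hand side of~\eqref{eq:regular}. The matrix $A$ differs from $A_{\tau,\tau}\oplus A_{\tau^c,\tau^c}$ by a matrix of rank at most $2r$. Hence $A_{\tau,\tau}$ has at most $2r$ eigenvalues in an interval that is free of eigenvalues of $A$. This proves Point~1 for $k>\beta$, and for $k\le\beta$ we use $N\le|\tau|$.

For Point~2 we may assume $N>w$. Deleting the first $w$ columns and last $w$ rows of $A_{\tau,\tau}$ leaves a triangular matrix whose determinant has modulus at least $2^{-\beta|\tau|}$. The product of the $|\tau|-w$ largest singular values of $A_{\tau,\tau}$ is at least as large. All of them are at most one and $N-w$ of them are at most $2^{-k}$, so $k(N-w)\le\beta|\tau|$.

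For Point~3, the block $A_{\tau,\tau}$ has at most $2r$ zero eigenvalues. The product of the nonzero eigenvalues of $2^\beta A_{\tau,\tau}$ is a nonzero integer. Therefore at most $\beta|\tau|/k$ nonzero eigenvalues of $A_{\tau,\tau}$ have modulus at most $2^{-k}$.
\end{proof}

Point~2 involves no diagonal entries. Up to scaling, it is thus unaffected by shifts, including shifts that make $A$ singular.

\section{Off-diagonal singular values}\label{sec:ranks}

\subsection{An upper bound}

The first result concerns a single index set and needs no tree.

\begin{theorem}\label{thm:decay}
Let $A$ be symmetric with $\norm A\le1$, and let $r,\beta\ge1$. Let $\tau$ be an index set that satisfies $\rank A_{\tau,\tau^c}\le r$ and~\eqref{eq:regular}. Then, for all $f\in\F$ and $j\ge1$,
\[
\sigma_j\big(f(A)_{\tau,\tau^c}\big)\le C\exp\Big(-\frac{c\,j^2}{r\beta|\tau|}\Big).
\]
\end{theorem}
\begin{proof}
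Let $D=A_{\tau,\tau}$ and let the $r$ columns of $U$ span the range of $A_{\tau,\tau^c}$. For $z\in\Gamma$ put $G(z)=[(A-z)^{-1}]_{\tau,\tau^c}$. The columns of $(D-z)G(z)$ lie in the range of $U$, and $\norm{G(z)}\le\sqrt2/|z|$ by~\eqref{eq:angle}.

Fix an integer $q\ge1$ and a real $k\ge1$. Let $Q$ be the spectral projector of $D$ for $|\lambda|>2^{-k}$; inverses of $D$ are taken on its range. Let $\mathcal W$ be the complex span of the columns of
\[
I-Q,\qquad D^{-l}QU\ \ (1\le l\le q),\qquad D^lU\ \ (0\le l<q),\qquad(D-z)^{-1}U,
\]
where $z$ runs through the poles of Lemma~\ref{lem:quad} with $2^{-k-1}<|z|<2$. By~\eqref{eq:regular},
\[
\dim\mathcal W\le2r+\beta|\tau|/k+2qr+4r\big(q(k+2)+1\big)\le\beta|\tau|/k+20rqk .
\]
For the listed poles, the columns of $G(z)$ lie in $\mathcal W$. For the others we use
\begin{align*}
Q(D-z)^{-1}&=\sum_{l=1}^qz^{l-1}D^{-l}Q+(zD^{-1})^qQ(D-z)^{-1},\\
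(D-z)^{-1}&=-\sum_{l=0}^{q-1}z^{-l-1}D^l+(D/z)^q(D-z)^{-1}.
\end{align*}
Up to a matrix with columns in $\mathcal W$, the matrix $G(z)$ thus equals $(zD^{-1})^qQG(z)$, and it also equals $(D/z)^qG(z)$. If $\Pi$ is the orthogonal projector onto $\mathcal W^\perp$, it follows that
\[
\norm{z\,\Pi G(z)}\le\sqrt2\,\min\{2^k|z|,\,1/|z|\}^q .
\]
Summing over the poles with $|z|\le2^{-k-1}$ or $|z|\ge2$ gives two geometric series. Together with~\eqref{eq:quad}, we obtain $\norm{\Pi f(A)_{\tau,\tau^c}}\le Ce^{-cq}$.

If $rq\le\beta|\tau|$, the choice $k=(\beta|\tau|/(rq))^{1/2}$ shows that $\sigma_j\le Ce^{-cq}$ for all $j>21\sqrt{r\beta|\tau|q}$. If $rq>\beta|\tau|$, such $j$ exceed $|\tau|$ and $\sigma_j=0$. For given $j$ we take the largest admissible $q$. If there is none, the claim follows from $\sigma_j\le1$.
\end{proof}

\subsection{A matching example}

\begin{theorem}\label{thm:example}
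Let $m\ge2$, $n=4m^2-2m$ and $M=128$. There is a symmetric tridiagonal $A\in\R^{n\times n}$ with zero diagonal and off-diagonal entries in $\{1,M^{-1},M^{-2}\}$ such that, for $\tau=\{1,\dots,n/2\}$, the block $\sign(A)_{\tau,\tau^c}$ has at least $(m-1)/2$ singular values of size at least $1/2$.
\end{theorem}
\begin{proof}
A \emph{hill} of height $j$ is the following sequence of length $4j-3$, whose middle entry is its \emph{summit}:
\[
(1,-1,2,-2,\dots,j-1,-(j-1),\ j,\ -(j-1),j-1,\dots,-2,2,-1,1).
\]
Concatenate hills of heights $m,\dots,2,1,1,2,\dots,m$ to form $(t_1,\dots,t_n)$. Put $w_i=M^{t_i}$ and $a_{i,i+1}=1/(w_iw_{i+1})$. Since $t_i+t_{i+1}\in\{0,1,2\}$, the entries are as claimed. The matrix commutes with the reversal of the indices.

Let $x_{-j}\in\tau$ and $x_j\in\tau^c$ be the positions of the two summits of height $j$. Within a hill, the positive entries are at the positions that have the parity of the summit. Adjacent hills have summits of opposite parity. For $1\le j<m$, both $x_{-j}$ and $x_{j+1}$ therefore have the parity opposite to that of $x_j$.

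Define $\phi_i=\pm w_i/M^j$ for the positions $x_{-j}<i<x_{j+1}$ that have the parity of $x_j$, with alternating signs and $\phi_{x_j}=1$. Set $\phi_i=0$ elsewhere. In
$(A\phi)_i=w_i^{-1}(\phi_{i-1}/w_{i-1}+\phi_{i+1}/w_{i+1})$
the two terms cancel, except at the two ends. Hence
\[
A\phi=\varsigma\lambda\big(e_{x_{-j}}\pm M^{-1}e_{x_{j+1}}\big),\qquad\lambda=M^{-2j},\quad\varsigma\in\{\pm1\}.
\]
On the support of $\phi$, the exponent $j$ occurs once, and the exponent $j-l\ge1$ with $l\ge1$ occurs at most $2+2l$ times. The negative exponents come from at most $j+1$ hills. Thus
\[
\norm{\phi-e_{x_j}}^2\le4\sum_{l\ge1}lM^{-2l}+3(j+1)M^{-2j-2}\le9M^{-2}.
\]
Let $\phi'$ be the reversal of $\phi$. Then $A\phi-\varsigma\lambda\phi'$ and $A\phi'-\varsigma\lambda\phi$ have norm at most $4\lambda/M$, and so
$\norm{(A\mp\lambda)(\phi\pm\varsigma\phi')}\le8\lambda/M$.
Since $|\sign(x)\mp1|\le2|x\mp\lambda|/\lambda$ for real $x$, we obtain
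$\norm{(\sign(A)\mp I)(\phi\pm\varsigma\phi')}\le16/M$.
Averaging the two vectors gives $\norm{\sign(A)\phi-\varsigma\phi'}\le16/M$, and hence
\[
\norm{\sign(A)e_{x_j}-\varsigma e_{x_{-j}}}\le22/M<1/4 .
\]
The submatrix of $\sign(A)$ with rows $x_{-1},\dots,x_{-(m-1)}$ and columns $x_1,\dots,x_{m-1}$ therefore has diagonal entries of modulus at least $3/4$. Its $m-1$ singular values are at most one and sum to at least $3(m-1)/4$. At least half of them must be $\ge1/2$.
\end{proof}

The matrix $A/2$ is $15$-regular, and $(m-1)/2\ge\sqrt n/4-1/2$. Passing to $A\otimes I_w$ multiplies the order, the HSS rank and the number of large singular values by $w$. This shows that the rank $\sqrt{r|\tau|}$ in Theorem~\ref{thm:decay} is optimal. It also shows that the algorithm of~\cite{CKR}, whose output has HSS rank at most $rk$, needs $k\ge c\sqrt n$ poles on this tridiagonal example. Its operation count $nk^2r^2$ is then at least of order $n^2$.

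\subsection{Entanglement entropy}

For an orthogonal projector $P$ and an index set $\tau$, the entanglement entropy of the corresponding free-fermion state is
\[
S(\tau)=\sum_i\mathsf h(\nu_i),\qquad\mathsf h(\nu)=-\nu\log_2\nu-(1-\nu)\log_2(1-\nu),
\]
where $\nu_i$ are the eigenvalues of $P_{\tau,\tau}$. For $\tau\subset\Z^d$, let $\partial\tau$ be the set of points of $\tau$ that have a neighbor in $\Z^d\setminus\tau$.

\begin{corollary}\label{cor:entropy}
Let $H$ be real symmetric, indexed by a finite set $\Omega\subset\Z^d$, with $\norm H\le1$ and $H_{x,y}=0$ unless $x,y$ are equal or neighbors. Suppose that $|H_{x,x+e_1}|\ge\gamma$ whenever both points lie in $\Omega$, where $0<\gamma\le1$. Let $P$ project onto the eigenvalues of $H$ below an arbitrary $\mu\in\R$. Then, for every $\tau\subset\Omega$,
\[
S(\tau)\le C\sqrt{|\tau|\,|\partial\tau|\,\log_2(2/\gamma)} .
\]
For cubes of side $\ell$ and fixed $d,\gamma$, this is $\mathcal O(\ell^{d-1/2})$. For $\gamma=2^{-15}$ the exponent cannot be lowered in any dimension.
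\end{corollary}
\begin{proof}
We may assume $|\mu|\le1$. Put $A=(H-\mu)/2$, $r=|\partial\tau|$ and $\beta=\log_2(2/\gamma)$. Consider the submatrix of $A_{\tau,\tau}$ with rows $x$ and columns $x+e_1$, for all $x$ such that both points lie in $\tau$. It has order at least $|\tau|-r$ and is triangular when the points are sorted by their first coordinate. The proof of Proposition~\ref{prop:regular}.2 now gives~\eqref{eq:regular}.

Because $P^2=P$, the singular values of $P_{\tau,\tau^c}$ are $\sqrt{\nu_i(1-\nu_i)}$. The upper bound follows from Theorem~\ref{thm:decay} and the standard inequalities $4\nu(1-\nu)\le\mathsf h(\nu)\le2\sqrt{\nu(1-\nu)}$. For the lower bound, take $\ell^{d-1}$ uncoupled parallel copies of half the matrix of Theorem~\ref{thm:example}, with $n=2\ell$ and $\mu=0$. That matrix is nonsingular, so each copy has $P=(I-\sign(A))/2$ and contributes at least $(m-1)/8$.
\end{proof}

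\section{Computing telescopic representations without a gap}\label{sec:alg}

Theorem~\ref{thm:example} rules out a single small basis per node. We use several small bases per node instead, each responsible for an interval of the poles in Lemma~\ref{lem:quad}.

We may assume that $\beta$ is an integer. Given $0<\epsilon\le1/2$, let $q$ be the smallest power of two with $q\ge C_0\log_2(\beta/\epsilon)$, for a large absolute constant $C_0$. For each height $h$, put
\[
p_h=q+4h,\qquad d_h=rp_h^2,\qquad K_h=2^{h+1}q(\beta+q).
\]
For any prescribed $c_0\in(0,1)$, the choice of $C_0$ ensures
\begin{equation}\label{eq:param}
K_h2^{-p_h/2}\le c_0\epsilon2^{-h},\qquad e^{-cq}\le c_0\epsilon ,
\end{equation}
with $c$ from~\eqref{eq:quad}. An \emph{interval} is a set of consecutive nonnegative integers. For an interval $J$ we write $g_J=\sum_{j\in J}g_j$. The \emph{index} of a real number $x$ is the $j$ with $s_{j+1}<|x|\le s_j$. The index of $0$ is $\infty$, and we regard it as belonging to every unbounded interval.

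\subsection{Local compression}

Let $D$ be a symmetric matrix with $\norm D\le1$, let $Z$ have $r$ columns, and let $p\ge1$. We associate with an interval $J$ a real matrix $W=W(D,Z,J,p)$ with orthonormal columns.

If $J=\{j\}$ is a singleton, the range of $W$ is spanned by the real and imaginary parts of $(D-z)^{-1}Z$ for the poles $z$ of $g_j$. Its dimension is at most $4r$.

Otherwise, put $b=s_{\min J}$ and, if $J$ is bounded, $a=s_{1+\max J}$. The range of $W$ is spanned by
\begin{itemize}
\item the eigenvectors of $D$ whose eigenvalues have index in $J$;
\item the columns of $D^{-1}PZ,\dots,D^{-p}PZ$, for the spectral projectors $P$ of $D$ belonging to $(b,\infty)$ and to $(-\infty,-b)$;
\item if $J$ is bounded, the columns of $PZ,\dots,D^{p-1}PZ$, for the spectral projectors $P$ belonging to $[0,a]$ and to $[-a,0)$.
\end{itemize}
The Ritz values from each Krylov space stay in the corresponding interval of the real line. Consequently,
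\begin{equation}\label{eq:samecount}
\text{$D$ and $W^TDW$ have the same eigenvalues with index in $J$,}
\end{equation}
and $W$ has at most $4pr$ columns in addition to those eigenvectors.

The error caused by $W$ must be small relative to $1/|z|$, however small $|z|$ is. The next two lemmas give such a bound, with no dependence on the size of the coupling. Transposes are never conjugated. We write
\[
\hat D=W^TDW,\qquad Y=(D-z)^{-1}Z,\qquad\hat Y=W(\hat D-z)^{-1}W^TZ .
\]

\begin{lemma}\label{lem:local}
Let $W=W(D,Z,J,p)$, $j\in J$, and $z\in\Gamma$ with $|z|=s_j$. There are matrices $\Delta,\Delta_1$ such that
\begin{equation}\label{eq:relative}
Y-\hat Y=\Delta Y,\qquad Z^T(Y-\hat Y)=z\,Y^T\Delta_1Y,\qquad\norm\Delta,\norm{\Delta_1}\le\eta,
\end{equation}
where $\eta=12\cdot2^{-p/2}$. If $J$ is unbounded, one may take $\eta=12\cdot2^{-p/2}|z|/b$.
\end{lemma}
\begin{proof}
If $J$ is a singleton, the columns of $Y$ lie in the complex span of $W$, and $\hat Y=Y$. Otherwise, the construction splits into orthogonal invariant subspaces of $D$, and~\eqref{eq:relative} is preserved by such direct sums. We may thus treat each subspace separately. On the retained eigenvectors we have $\hat Y=Y$. Replacing $(D,z)$ by $(-D,-z)$ reduces the negative eigenvalues to the nonnegative ones. In the two remaining cases, set
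\[
(M,\hat M,\zeta,t,Y_0)=
\begin{cases}
(D^{-1},\ \hat D^{-1},\ z,\ 1/b,\ D^{-1}Z)&\text{for the spectrum in }(b,\infty),\\
(D,\ \hat D,\ 1/z,\ a,\ -Z/z)&\text{for the spectrum in }[0,a].
\end{cases}
\]
Then $\zeta\in\Gamma$, $|\zeta|t\le1$, and the spectra of $M$ and $\hat M$ lie in $[0,t]$.

In the first case, $\hat D^{-1}W^TD^{-l}Z=W^TD^{-l-1}Z$ for $0\le l<p$. In the second case, $\hat DW^TD^{l}Z=W^TD^{l+1}Z$ for $0\le l<p-1$. In both cases it follows that $W\pi(\hat M)W^TY_0=\pi(M)Y_0$ for every polynomial $\pi$ of degree less than $p$, and that
\[
Y=(I-\zeta M)^{-1}Y_0,\qquad\hat Y=W(I-\zeta\hat M)^{-1}W^TY_0 .
\]
The function $1/(1-\zeta x)$ differs from its Taylor polynomial of degree $p-1$ at $t/2$ by
\[
\rho(x)=\frac1{1-\zeta x}\Big(\frac{\zeta(x-t/2)}{1-\zeta t/2}\Big)^p .
\]
By~\eqref{eq:angle}, $|\rho|\le\sqrt2\,(|\zeta|t/\sqrt2)^p$ on $[0,t]$. Hence $Y-\hat Y=\Delta_0Y_0$, where
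\[
\Delta_0=\rho(M)-W\rho(\hat M)W^T,\qquad\norm{\Delta_0}\le2\sqrt2\,2^{-p/2}(|\zeta|t)^p .
\]

We also have $Z^T(Y-\hat Y)=\pm zY_0^T(Y-\hat Y)$. In the second case this is the definition of $Y_0$. In the first case, the resolvent identity gives $Z^TY=Z^TY_0+zY_0^TY$ and $Z^T\hat Y=Z^TY_0+zY_0^T\hat Y$. Finally, $Y_0=\Theta Y$ with $\Theta=I-\zeta M=\Theta^T$ and $\norm\Theta\le2$. We take $\Delta=\Delta_0\Theta$ and $\Delta_1=\pm\Theta\Delta_0\Theta$. For unbounded $J$, only the first case occurs and $|\zeta|t=|z|/b$.
\end{proof}

\begin{lemma}\label{lem:global}
Let $B=D+Z\tilde AZ^T$ with real $Z$ and real symmetric $D,\tilde A$ of any size. Let $W$ be real with orthonormal columns and $\hat B=W^TBW$. If~\eqref{eq:relative} holds for some $z\in\Gamma$ with $\eta\le1/2$, then
\[
(B-z)^{-1}=\big[(D-z)^{-1}-W(\hat D-z)^{-1}W^T\big]+W(\hat B-z)^{-1}W^T+E,\qquad\norm E\le\frac{25\eta}{|z|}.
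\]
\end{lemma}
\begin{proof}
Put $T=(I+\tilde AZ^TY)^{-1}\tilde A$ and $\hat T=(I+\tilde AZ^T\hat Y)^{-1}\tilde A$. The inverses exist because $z$ is not real. By the Woodbury formula,
\begin{align*}
X&:=YTY^T=(D-z)^{-1}-(B-z)^{-1},\\
\hat X&:=\hat Y\hat T\hat Y^T=W\big[(\hat D-z)^{-1}-(\hat B-z)^{-1}\big]W^T .
\end{align*}
Both matrices have norm at most $2\sqrt2/|z|$, and $E=\hat X-X$. Using $T-\hat T=-TZ^T(Y-\hat Y)\hat T$ and $Y=(I-\Delta)^{-1}\hat Y$, we find
\begin{align*}
X-\hat X&=YT(Y-\hat Y)^T+Y(T-\hat T)\hat Y^T+(Y-\hat Y)\hat T\hat Y^T\\
&=X\Delta^T-zX\Delta_1(I-\Delta)^{-1}\hat X+\Delta(I-\Delta)^{-1}\hat X .
\end{align*}
The norm is at most $(2\sqrt2+16+4\sqrt2)\eta/|z|$.
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg:main} assigns to every node $\tau$ a partition of the nonnegative integers into finitely many intervals, and a reduced model to each interval. The partition of a parent refines those of its children. Below the root, the unbounded interval at height $h$ is $[K_h,\infty)$. The functions $g_J$ are evaluated approximately, as specified in the proof of Theorem~\ref{thm:main}; until then we treat them as exact.

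\begin{algorithm}[ht]
\begin{algorithmic}
\Require $\beta$-regular symmetric HSS matrix $A$, the number $\beta$, function $f\in\F$, tolerance $\epsilon$
\Ensure matrices $W_{\tau,J}$ and $F_{\tau,J}$ representing an approximation of $f(A)$
\For{$h=0,\dots,L$ and each node $\tau$ of height $h$}
\If{$h=0$}
\State form the single triple $(I,D,Z)=([0,\infty),A_{\tau,\tau},U_\tau)$
\Else
\State for each nonempty $I=J\cap J'$, with $J,J'$ intervals of the children $\alpha,\alpha'$, form
\State $D=\begin{bmatrix}\hat D_{\alpha,J}&\hat Z_{\alpha,J}\tilde A_{\alpha,\alpha'}\hat Z_{\alpha',J'}^T\\
\hat Z_{\alpha',J'}\tilde A_{\alpha,\alpha'}^T\hat Z_{\alpha,J}^T&\hat D_{\alpha',J'}\end{bmatrix}$ and, if $h<L$,
$Z=\begin{bmatrix}\hat Z_{\alpha,J}\\&\hat Z_{\alpha',J'}\end{bmatrix}U_\tau$
\EndIf
\For{each triple $(I,D,Z)$}
\If{$h=L$}
\State $F_{\tau,I}\gets g_I(D)$
\Else
\State cut $I$ into $I_0=I\cap[0,K_h)$ and, if $I$ is unbounded, $[K_h,\infty)$
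\State sort the indices in $I_0$ of the eigenvalues of $D$, with multiplicity; mark every $d_h$th
\State cut $I_0$ into the marked singletons and the remaining maximal intervals
\For{each resulting interval $J$}
\State $W_{\tau,J}\gets W(D,Z,J,p_h)$,\quad $\hat D_{\tau,J}\gets W_{\tau,J}^TDW_{\tau,J}$,\quad $\hat Z_{\tau,J}\gets W_{\tau,J}^TZ$
\State $F_{\tau,J}\gets g_J(D)-W_{\tau,J}\,g_J(\hat D_{\tau,J})\,W_{\tau,J}^T$
\EndFor
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\caption{Approximation of $f(A)$ with intervals of poles adapted to each node.}\label{alg:main}
\end{algorithm}

Let $D_{\tau,J}$ and $Z_{\tau,J}$ denote the matrices $D$ and $Z$ from which the data of the pair $(\tau,J)$ are computed. Define $V_{\tau,J}=I$ for a leaf, and otherwise
\begin{equation}\label{eq:nested}
V_{\tau,J}=\blkdiag\big(V_{\alpha,J_1}W_{\alpha,J_1},\ V_{\alpha',J_2}W_{\alpha',J_2}\big),
\end{equation}
where $J_1,J_2$ are the intervals of the children that contain $J$. These matrices have orthonormal columns and are never formed. By induction,
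\[
D_{\tau,J}=V_{\tau,J}^TA_{\tau,\tau}V_{\tau,J},\qquad Z_{\tau,J}=V_{\tau,J}^T\Ub_\tau .
\]
The matrix represented by the output is
\begin{equation}\label{eq:F}
F=\sum_{(\tau,J)}V_{\tau,J}F_{\tau,J}V_{\tau,J}^T,
\end{equation}
where each term is placed in the diagonal block $\tau$. With one interval per node, this would be a telescopic decomposition of the kind used in~\cite{CKR}.

For the analysis, fix $j\ge0$ and select at each node the interval containing $j$. Let $V^{(h)},W^{(h)},D^{(h)},\hat D^{(h)},Z^{(h)}$ be the block diagonal matrices formed by the selected matrices at height $h$, and let $B^{(h)}=(V^{(h)})^TAV^{(h)}$. Then $B^{(0)}=A$, $B^{(L)}=D^{(L)}$ and $B^{(h+1)}=(W^{(h)})^TB^{(h)}W^{(h)}$. By~\eqref{eq:split}, $B^{(h)}=D^{(h)}+Z^{(h)}\tilde A(Z^{(h)})^T$ for $h<L$. Since~\eqref{eq:relative} passes to block diagonal matrices, Lemmas~\ref{lem:local} and~\ref{lem:global} apply at each height. For $z\in\Gamma$ with $|z|=s_j$, they give
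\begin{equation}\label{eq:telescope}
(A-z)^{-1}=\sum_{h=0}^{L-1}V^{(h)}\big[R^{(h)}+E^{(h)}\big](V^{(h)})^T+V^{(L)}(D^{(L)}-z)^{-1}(V^{(L)})^T,
\end{equation}
where
\begin{align}
R^{(h)}&=(D^{(h)}-z)^{-1}-W^{(h)}(\hat D^{(h)}-z)^{-1}(W^{(h)})^T,\notag\\
\norm{zE^{(h)}}&\le300\cdot2^{-p_h/2}\min\{1,\,s_j/s_{K_h}\}.\label{eq:E}
\end{align}
The same formula holds for any diagonal block $A_{\tau,\tau}$, with $L$ replaced by the height of $\tau$.

\subsection{The size of the reduced models}

Compression can create eigenvalues near zero that $A$ does not have. The next lemma controls their number. It is the only place in the analysis of the algorithm where~\eqref{eq:regular} is used.

\begin{lemma}\label{lem:deep}
Let $\tau$ have height $h<L$ and let $J=[K_h,\infty)$. Then $D_{\tau,J}$ has at most $3r$ eigenvalues with index in $J$.
\end{lemma}
\begin{proof}
For $h=0$ the order is at most $2r$. For $h\ge1$, apply~\eqref{eq:telescope} to $A_{\tau,\tau}$ with $j=K_h$, and write $s=s_{K_h}=|z|$. At every height $h'<h$, the selected interval is $[K_{h'},\infty)$. The retained eigenvalues cancel in $R^{(h')}$, and all other eigenvalues of $D^{(h')}$ and $\hat D^{(h')}$ have modulus greater than $s_{K_{h-1}}$. By~\eqref{eq:angle},
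\[
\norm{zR^{(h')}}\le2\sqrt2\,s/s_{K_{h-1}}\le2\sqrt2\cdot2^{-2^hq}.
\]
Summing over $h'<h$ and using~\eqref{eq:E}, we obtain, for $C_0$ large enough,
\[
\norm{z(A_{\tau,\tau}-z)^{-1}-V_{\tau,J}\,z(D_{\tau,J}-z)^{-1}V_{\tau,J}^T}\le1/4 .
\]
Suppose that $D_{\tau,J}$ has $\nu$ eigenvalues of modulus at most $s$. Then the second matrix has $\nu$ singular values $\ge1/2$, and the first has $\nu$ singular values $\ge1/4$. Hence $A_{\tau,\tau}$ has $\nu$ eigenvalues of modulus at most $5s\le2^{-k}$, where $k=2^{h+1}\beta$. As $|\tau|\le2^{h+1}r$, condition~\eqref{eq:regular} gives $\nu\le3r$.
\end{proof}

For a bounded interval $J$ that is not a singleton, the marking rule leaves fewer than $d_h$ eigenvalues with index in $J$. Together with Lemma~\ref{lem:deep}, this shows that every matrix handled at height $h$ has order $\mathcal O(rp_h^2)$.

It remains to count the intervals. Define the \emph{bands} $[0,K_0)$ and $[K_{\ell-1},K_\ell)$ for $\ell\ge1$. Each bounded interval lies in one band, and band $\ell$ is cut off from the unbounded interval at height $\ell$.

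\begin{lemma}\label{lem:count}
Let $\ell,t\ge0$ with $\ell+t<L$. Let $N_t$ be the number of pairs $(\tau,J)$ with $\tau$ of height $\ell+t$ and $J$ in band $\ell$. Then
\[
N_t\le C\,2^{L-\ell}\min\{1,\,2^{p_\ell-t}\}.
\]
\end{lemma}
\begin{proof}
Write $p=p_\ell\ge4$. By~\eqref{eq:param}, the band has at most $K_\ell\le2^p$ elements. There are $2^{L-\ell-t}$ nodes of height $\ell+t$, which proves the claim for $t\ge p$.

For smaller $t$, let $\nu_t$ be the total number of eigenvalues of $\hat D_{\tau,J}$ with index in $J$, summed over the pairs counted by $N_t$ for which $J$ is not a singleton. Let $\nu_t'$ be the corresponding total for the matrices $D$ and the non-singleton intervals $I_0$ before marking. By~\eqref{eq:samecount}, $\nu_t\le\nu_t'$.

Let $t\ge1$. Intersecting the partitions of siblings produces at most $N_{t-1}$ intervals in the band. If such an interval is not a singleton, neither are the two intervals that contain it. The matrix $D$ differs from its block diagonal part by a matrix of rank at most $2r$, and the numbers with index in a given interval form two real intervals. Interlacing therefore gives
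\[
\nu_t'\le\nu_{t-1}+4rN_{t-1}.
\]
Each mark adds at most two intervals, and $d_{\ell+t}\ge rp^2$. Hence
\[
N_t\le N_{t-1}+2\nu_t'/(rp^2).
\]
Put $y_t=N_t+\nu_t/(rp)$. The first inequality gives $\nu_t'/(rp)\le y_{t-1}$, and the two together give $y_t\le(1+6/p)\,y_{t-1}$.

For $t=0$, each of the $2^{L-\ell}$ nodes has one interval in the band before marking. The corresponding $D$ has at most $10r$ eigenvalues with index in it. This is clear for $\ell=0$, and for $\ell\ge1$ it follows from Lemma~\ref{lem:deep} for the two children, \eqref{eq:samecount} and interlacing. Thus $y_0\le C2^{L-\ell}$, and $N_t\le y_t\le e^6y_0$ for $t\le p$.
\end{proof}

\subsection{Accuracy and complexity}

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be a $\beta$-regular symmetric HSS matrix of rank $r$, let $f\in\F$, and let $0<\epsilon\le1/2$. Assume exact arithmetic, unit cost for evaluating $f$, and cubic cost for dense symmetric eigenproblems. Then Algorithm~\ref{alg:main} uses
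\[
\mathcal O\big(nr^2\log^7(\beta/\epsilon)\big)
\]
operations and returns a representation of a matrix $F$ with $\norm{F-f(A)}\le\epsilon$. The diagonal of $F$ can be computed within the same bound. The representation consists of $\mathcal O(nr\log^5(\beta/\epsilon))$ numbers, and $F$ can be applied to a vector with that many additions and multiplications. All implied constants are absolute.
\end{theorem}
\begin{proof}
\emph{Error with exact $g_J$.} For each $j\ge0$, multiply~\eqref{eq:telescope} by $a_zz$ and sum over the four poles of $g_j$. Then sum over $j$ and collect the terms that belong to the same pair $(\tau,J)$. Apart from the terms $E^{(h)}$, the right-hand side becomes~\eqref{eq:F}. By~\eqref{eq:E} and~\eqref{eq:param},
\[
\Big\lVert\sum_{j\ge0}g_j(A)-F\Big\rVert
\le\frac Cq\sum_{h<L}2^{-p_h/2}\Big(K_h+\sum_{i\ge0}2^{-i/q}\Big)\le Cc_0\epsilon .
\]
Since $\norm A\le1$, Lemma~\ref{lem:quad} gives $\norm{f(A)-\sum_{j\ge0}g_j(A)}\le C(e^{-cq}+2^{-q})\le Cc_0\epsilon$.

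\emph{Evaluation of $g_J$.} At height $h$, we evaluate $g_J(x)$ by keeping only the terms $j\in J$ within distance $qp_h$ of the index of $x$. By~\eqref{eq:quad}, the error is at most $C2^{-p_h}$. Indices up to $K_h+qp_h$ are found by bisection, so one evaluation takes $\mathcal O(p_h^2)$ operations. Larger indices never have to be determined:
\begin{itemize}
\item If $J$ is bounded, the truncated sum is empty for such $x$.
\item If $J$ is unbounded and $h<L$, these eigenvalues cancel in $F_{\tau,J}$ and are omitted.
\item If $J$ is unbounded and $h=L$, we use $f(x)$ in place of $g_J(x)$. By~\eqref{eq:quad}, the error is at most $C(e^{-cq}+2^{-p_L})$.
\end{itemize}
A node of height $h$ has at most $K_h+1$ intervals, and different nodes of that height occupy different diagonal blocks. These approximations therefore change $F$ by at most $Ce^{-cq}+C\sum_hK_h2^{-p_h}\le Cc_0\epsilon$. A small enough $c_0$ gives the total error $\epsilon$.

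\emph{Construction.} A pair at height $h$ requires a bounded number of eigendecompositions, orthogonalizations and products of order $\mathcal O(rp_h^2)$. Including the evaluations of $g_J$ and the formation of the Krylov spaces, it costs $\mathcal O(r^3p_h^6)$. By Lemma~\ref{lem:count} and $p_{\ell+t}=p_\ell+4t$, the pairs with bounded intervals below the root cost at most
\[
Cr^3\sum_{\ell\ge0}2^{L-\ell}\sum_{t\ge0}\min\{1,2^{p_\ell-t}\}(p_\ell+4t)^6
\le Cr^3\sum_{\ell\ge0}2^{L-\ell}(q+4\ell)^7\le Cnr^2q^7 .
\]
The unbounded intervals cost $Cr^3\sum_h2^{L-h}p_h^6\le Cnr^2q^6$. The root has no more intervals than its two children together, so it affects only the constant.

\emph{Storage and application.} A pair stores $\mathcal O(r^2p_h^4)$ numbers, and the same summation gives $\mathcal O(nrq^5)$ in total. To compute $Fv$, first obtain all vectors $V_{\tau,J}^Tv_\tau$ from~\eqref{eq:nested} in one pass towards the root. Then multiply them by $F_{\tau,J}$ and apply the transposed pass. Each stored matrix is used at most twice.

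For the diagonal, proceed from the root to the leaves. At $(\tau,J)$, sum the diagonal blocks belonging to $\tau$ of the updated matrices of the parent's intervals contained in $J$. Call this sum $X$, and add $W_{\tau,J}XW_{\tau,J}^T$ to $F_{\tau,J}$. At a leaf, the sum of the updated matrices over $J$ is the corresponding diagonal block of $F$. The cost per pair is $\mathcal O(r^3p_h^6)$.
\end{proof}

\section{Two classes of functions}\label{sec:special}

The following consequences hold in the cost model of Theorem~\ref{thm:main}, for $0<\epsilon\le1/2$.

\subsection{Sign function and spectral projectors}

\begin{corollary}\label{cor:projector}
Let $H\in\R^{n\times n}$ be symmetric of bandwidth $w$, with $\norm H\le1$ and $|h_{i,i+w}|\ge\gamma>0$ for all $i$. Put $\beta=\log_2(2/\gamma)$. For every $\mu\in\R$, the matrix $\sign(H-\mu)$ and the projector onto the eigenvalues below $\mu$ can be approximated within $\epsilon$ using $\mathcal O(nw^2\log^7(\beta/\epsilon))$ operations.
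\end{corollary}
\begin{proof}
We may assume $|\mu|\le1$ and $n\ge4w$. Apply Proposition~\ref{prop:regular}.2 and Theorem~\ref{thm:main} to $(H-\mu)/2$.
\end{proof}

This covers discrete Schr\"odinger operators with bounded potentials on chains and on strips of fixed width, at every Fermi level. The algorithm needs no estimate of the gap, and $\mu$ may be an eigenvalue. The Fermi--Dirac function is covered at all temperatures $T>0$ with the same bound, because $\tanh(z/(2T))$ is bounded on the double sector independently of $T$.

For an arbitrary nonsingular symmetric HSS matrix of norm one and condition number $\kappa$, Proposition~\ref{prop:regular}.1 gives the cost
\[
\mathcal O\big(nr^2(\log\log(4\kappa)+\log\epsilon^{-1})^7\big)
\]
for $\sign(A)$, provided that $\kappa$, or an upper bound used in its place, is known.

\subsection{Markov functions}

\begin{corollary}\label{cor:markov}
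Let $f(z)=\int_{-\infty}^0(z-x)^{-1}\,\mathrm d\mu(x)$ for a positive measure $\mu$, with $f$ finite on $(0,\infty)$. Let $A$ be a $\beta$-regular symmetric HSS matrix of rank $r$ with spectrum in $[a,1]$, for a given $a>0$. Then $f(A)$ can be approximated within $\epsilon f(a)$ using $\mathcal O(nr^2\log^7(\beta/\epsilon))$ operations.
\end{corollary}
\begin{proof}
Put $\theta=\ln(4/\epsilon)\ge2$. Define $\tilde f(z)=f(z)(1-e^{-\theta z/a})$ for $\mathrm{Re}\,z>0$ and $\tilde f(z)=0$ otherwise. On $[a,1]$ we have $|f-\tilde f|\le\epsilon f(a)/4$. For $\mathrm{Re}\,z>0$,
\[
|f(z)|\le\sqrt2f(|z|)\le\sqrt2f(a)\max\{1,a/|z|\},\qquad
|1-e^{-\theta z/a}|\le\min\{2,\theta|z|/a\}.
\]
Thus $\tilde f/(\sqrt2\,\theta f(a))\in\F$, and we apply Theorem~\ref{thm:main} with tolerance $\epsilon/(2\theta)$.
\end{proof}

In particular, the inverse square root of the one-dimensional discrete Laplacian is obtained to any fixed relative accuracy with $\mathcal O(n)$ operations. The corresponding bound in~\cite{CKR} is roughly $n\log^4n$.

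\section{Conclusions}

For symmetric HSS matrices and functions that are bounded and analytic on a double sector, a bound on the number of small eigenvalues of the diagonal blocks can replace a bound on the gap. For banded matrices with outermost diagonals bounded away from zero, this bound holds automatically. Their spectral projectors can have off-diagonal numerical ranks of order $\sqrt n$ but no larger, and they can still be represented and computed with linear complexity at fixed bandwidth and accuracy, in the cost model used here.

We have not optimized the powers of $\log(\beta/\epsilon)$ or the constants. The behavior of Algorithm~\ref{alg:main} in floating point arithmetic remains to be studied; when the gap is tiny, the sign function itself can be very sensitive to the input. We also do not know whether the Gaussian shape of the bound in Theorem~\ref{thm:decay} is optimal, or whether the exponent $d-1/2$ is attained when all hopping amplitudes are equal and only the potential varies.

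\begin{thebibliography}{99}
\bibitem{BCKS} B.~Beckermann, A.~Cortinovis, D.~Kressner, and M.~Schweitzer. Low-rank updates of matrix functions II: Rational Krylov methods. \emph{SIAM J. Numer. Anal.}, 59, 2021.
\bibitem{BL} J.~K. Bennighof and R.~B. Lehoucq. An automated multilevel substructuring method for eigenspace computation in linear elastodynamics. \emph{SIAM J. Sci. Comput.}, 25, 2004.
\bibitem{BBR} M.~Benzi, P.~Boito, and N.~Razouk. Decay properties of spectral projectors with applications to electronic structure. \emph{SIAM Rev.}, 55, 2013.
\bibitem{CKR} A.~A. Casulli, D.~Kressner, and L.~Robol. Computing functions of symmetric hierarchically semiseparable matrices. arXiv:2402.17369, 2024.
\bibitem{CKM} A.~Cortinovis, D.~Kressner, and S.~Massei. Divide-and-conquer methods for functions of matrices with banded or hierarchical low-rank structure. \emph{SIAM J. Matrix Anal. Appl.}, 43, 2022.
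\bibitem{CS} W.~Craig and B.~Simon. Log H\"older continuity of the integrated density of states for stochastic Jacobi matrices. \emph{Comm. Math. Phys.}, 90, 1983.
\bibitem{GK} D.~Gioev and I.~Klich. Entanglement entropy of fermions in any dimension and the Widom conjecture. \emph{Phys. Rev. Lett.}, 96, 2006.
\bibitem{KS} D.~Kressner and A.~\v Su\v snjara. Fast computation of spectral projectors of banded matrices. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.
\bibitem{LM} J.~Levitt and P.-G. Martinsson. Linear-complexity black-box randomized compression of rank-structured matrices. \emph{SIAM J. Sci. Comput.}, 46, 2024.
\bibitem{Lin} L.~Lin. Localized spectrum slicing. \emph{Math. Comp.}, 86, 2017.
\bibitem{MS} R.~Movassagh and P.~W. Shor. Supercritical entanglement in local systems: Counterexample to the area law for quantum matter. \emph{Proc. Natl. Acad. Sci. USA}, 113, 2016.
\bibitem{OX} X.~Ou and J.~Xia. SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition. arXiv:2108.04209, 2021.
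\bibitem{TW} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.}, 56, 2014.
\bibitem{VRL} G.~Vitagliano, A.~Riera, and J.~I. Latorre. Volume-law scaling for the entanglement entropy in spin-1/2 chains. \emph{New J. Phys.}, 12, 2010.
\bibitem{VXCB} J.~Vogel, J.~Xia, S.~Cauley, and V.~Balakrishnan. Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions. \emph{SIAM J. Sci. Comput.}, 38, 2016.
\bibitem{Wolf} M.~M. Wolf. Violation of the entropic area law for fermions. \emph{Phys. Rev. Lett.}, 96, 2006.
\end{thebibliography}

\end{document}
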